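# Diagnosing Instability in Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Kempe asked whether one can efficiently tell if an instance of Influence Maximization is stable. Stability means that no choice of edge parameters within given intervals changes the influence of a seed set by much, compared with the optimum. We answer this question for both standard diffusion models, for seed sets of size at most $k$.

Under the Linear Threshold Model, the answer is yes, on every directed network. A linear program built from single-seed activation probabilities bounds the instability from both sides, independently of $k$ and of the number $n$ of nodes. As a result, a randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ separates instability at least $\varepsilon$ from instability at most $c\varepsilon^2/\ln(2/\varepsilon)$. On acyclic networks, the program also gives an $O(\log n)$-approximation for Influence Difference Maximization. Moreover, on every network, if the influence of each single node is uncertain by at most an $\varepsilon$ fraction, then that of each seed set is uncertain by at most a $5\sqrt\varepsilon$ fraction. The square root is necessary.

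Under the Independent Cascade Model, the answer is no. It is NP-hard to separate instability at least $1-\varepsilon$ from instability at most $\varepsilon$. This holds even on undirected graphs with one common edge probability and any sufficiently small fixed relative error.

## 1 Introduction

An Influence Maximization algorithm receives a network with a number on every edge, and selects $k$ nodes from which a behavior should spread as far as possible [12]. These numbers are estimates. He and Kempe [9] observed that cascades can amplify small estimation errors enormously, so that the algorithm may be optimizing a function with little relation to the true one. Other instances are harmless, and a user would like to know which kind she is facing. This led them to their main question:

*Is there an efficient test that tells stable instances from unstable ones?*

They cast the question as an optimization problem, Influence Difference Maximization, and proved it hard to approximate under the Independent Cascade (IC) Model. They left the Linear Threshold (LT) Model open, expecting it to be about as hard. They also doubted that stable instances have a clean description. Subsequent work mostly turned to choosing seeds that perform well under all admissible parameters, obtaining hardness results, bicriteria algorithms and solution-dependent bounds [5, 10, 16].

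We return to the original question and show that the two models behave in opposite ways.

### 1.1 Measuring Instability

As in [9], the parameter of each edge $(u,v)$ is only known to lie in an interval $[\ell_{u,v},r_{u,v}]$. Let $\sigma^-(S)$ and $\sigma^+(S)$ be the expected number of nodes activated by $S$ when all parameters are at their lower and upper ends, respectively. Every admissible influence function lies between these two.

**Definition 1 (Instability).** For a budget $k\ge1$, let
$$\delta(S)=\sigma^+(S)-\sigma^-(S),\qquad \mathrm{OPT}=\max_{|S|\le k}\sigma^+(S).$$
*Influence Difference Maximization* is the problem of maximizing $\delta(S)$ subject to $|S|\le k$. The *instability* of the instance is
$$\iota=\frac{\max_{|S|\le k}\delta(S)}{\mathrm{OPT}}\in[0,1].$$

For any observed parameters within the intervals, the worst possible misestimate of a seed set's influence is between $\iota\,\mathrm{OPT}/2$ and $\iota\,\mathrm{OPT}$. The observed optimum is between $(1-\iota)\mathrm{OPT}$ and $\mathrm{OPT}$. Hence small $\iota$ is stability in the sense of [9], except that we allow sets with fewer than $k$ nodes. In particular, an $\alpha$-approximate seed set for the observed parameters is $(\alpha-2\iota)$-approximate for the true ones.

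The function $\delta$ is neither monotone nor submodular in either model [9], so the usual greedy analysis does not apply.

### 1.2 Diagnosis under the Linear Threshold Model

Let $g(t,v)$ be the probability that the single seed $v$ activates $t$ under the upper parameters. Write $\delta(v)$ for $\delta(\{v\})$. Consider the linear program

$$
\begin{array}{lll}
\text{Maximize}&\sum_v\delta(v)\,x_v\\[2pt]
\text{subject to}&\sum_v g(t,v)\,x_v\le1&\text{for all }t\in V,\\[2pt]
&\sum_v x_v\le k,\quad x\ge0 .
\end{array}
\tag{LP}
$$

Let $\Lambda$ be its value and $\lambda=\Lambda/\mathrm{OPT}$. Although the program only involves cascades started by one node, it characterizes stability.

**Theorem 1.** *For every instance of the LT Model, $\lambda\le 8$ and*
$$\frac{\lambda}{10\ln(24/\lambda)}\;\le\;\iota\;\le\;5\sqrt\lambda ,$$
*where the left side is $0$ if $\lambda=0$. If the network is acyclic, then also $\iota\le\lambda$.*

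Both displayed bounds are tight up to constant factors (Section 4.3). A good dual solution of (LP) certifies stability for all seed sets at once. A good primal solution can be rounded to a seed set that exhibits instability.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold under the LT Model.*

1. *Given any instance and $\varepsilon\in(0,1]$, a randomized algorithm distinguishes $\iota\ge\varepsilon$ from $\iota\le c\varepsilon^2/\ln(2/\varepsilon)$, in time polynomial in the input size and $1/\varepsilon$. In the first case, it finds a set $S$ with $|S|\le k$ and $\delta(S)\ge c\varepsilon^2\,\mathrm{OPT}/\ln(2/\varepsilon)$.*
2. *On acyclic networks, Influence Difference Maximization has a randomized polynomial-time $O(\log n)$-approximation.*

*Both algorithms succeed with probability at least $2/3$.*

### 1.3 Can Instability Hide from Single Seeds?

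The simplest test one might run is to compare $\sigma^+(v)$ with $\sigma^-(v)$ for each node $v$. Under the IC Model, this test is unsound.

Take nodes $s_1,\dots,s_M$, each activating a node $y$ with probability 1. Let $y$ activate a node $t$ with probability $1/2$, and let $t$ activate $M$ followers with probability 1. Add the edges $(s_i,t)$ with interval $[0,1/M]$. Then $\delta(v)\le\sigma^+(v)/M$ for every node $v$. Yet $S=\{s_1,\dots,s_M\}$ has $\delta(S)\ge\frac12(1-1/e)(M+1)\ge\sigma^+(S)/7$.

Under the LT Model, errors cannot hide in this way.

**Theorem 3.** *Under the LT Model, if $\delta(v)\le\varepsilon\,\sigma^+(v)$ for all nodes $v$, then $\delta(S)\le5\sqrt\varepsilon\,\sigma^+(S)$ for all $S\subseteq V$. The bound is tight up to the constant.*

The reduction to single seeds extends to adversaries who are limited in their total absolute or squared deviation (Corollary 1), a variant raised in [9].

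### 1.4 Diagnosis under the Independent Cascade Model

The reduction in [9] produces directed networks in which some edges have the interval $[0,1]$. Combined with the later gap hardness of Independent Set [14], it already excludes an analogue of Theorem 2 for such networks. One could still hope for a test in the setting of most experiments in [9]: undirected graphs, a common probability, and a small relative error. We exclude this as well, with an essentially maximal gap.

**Theorem 4.** *For every rational $p\in(0,1)$ and every $\varepsilon\in(0,1/2)$, there is a $\Delta_0>0$ such that the following holds for each fixed rational $\Delta\in(0,\Delta_0]$. Under the IC Model, it is NP-hard to distinguish $\iota\ge1-\varepsilon$ from $\iota\le\varepsilon$, even on simple undirected graphs of bounded degree in which every edge has the interval $[(1-\Delta)p,(1+\Delta)p]$.*

The degree bound depends on $p$, $\varepsilon$ and $\Delta$.

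### 1.5 Markov Chains vs. Self-Avoiding Paths

Under the LT Model, a node is activated when a random path leading backward from it meets a seed [12]. The path follows a Markov chain until it first revisits a node; see also [6, 18].

For Markov chains, classical potential theory expresses the probability of hitting a set as a linear combination of probabilities of hitting single states. The coefficients form the set's *equilibrium measure* [11]; see [3] for a related capacity estimate. Our treatment of acyclic networks applies this idea directly.

With cycles, the linear identity fails, because a path may be stopped by its own past just after it reaches a seed. The main step of our proof (Lemma 4) shows that this cannot happen to most of the paths that reach the seed set, however small the probability of reaching it.

Several supporting ideas come from elsewhere. Lemma 2 resembles the inequality conjectured by Kozma and Nitzan [15] for undirected percolation and recently proved (see [4]); we do not use that result. Our rounding thins a fractional solution until paths are hit about once, as in algorithms for Unique Coverage [7]. Its analysis uses Khas'minskii's exponential moment argument [13]. The first step of our hardness proof queries many neighbors of one Label Cover node, in the manner of Feige [8].

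## 2 Models and Preliminaries

The network is a directed graph $(V,E)$ on $n$ nodes without self-loops. Input numbers are rational.

### 2.1 Influence Diffusion Models

We use the live-edge descriptions of both models, due to Kempe, Kleinberg and Tardos [12].

In the IC Model, each edge is live independently with its given probability. The active nodes are those reachable from the seeds along live edges. If the graph is undirected and both directions of each edge have the same probability, one coin per edge gives the same distribution.

In the LT Model, the weights $c_{u,v}\ge0$ satisfy $\sum_u c_{u,v}\le1$. Each node $v$ independently draws at most one *pointer*, which leads to $u$ with probability $c_{u,v}$. A node is active exactly if following pointers from it leads to a seed, possibly after zero steps.

### 2.2 Models for Perturbations

For the LT Model we assume, as in [9], that $\sum_u r_{u,v}\le1$ for all $v$. We couple the two extreme settings as follows. Draw the pointers using the upper weights. If $v$ points to $u$, *mark* this pointer with probability $1-\ell_{u,v}/r_{u,v}$. Deleting the marked pointers yields the model with the lower weights.

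The *path from $t$* is the maximal sequence $X_0=t,X_1,\dots,X_N$ of distinct nodes in which each node points to the next. If $X_N$ has a pointer, it leads to an earlier node, whose index we call $J$. Otherwise, we set $J=\infty$. We write $\mathbb P_t$ and $\mathbb E_t$ when the path starts at $t$.

An index $i\le N$ is *late* if one of the pointers of $X_0,\dots,X_{i-1}$ is marked. Let $\tau$ be the first index with $X_\tau\in S$, or $\infty$ if there is none. Then
$$\sigma^+(S)=\sum_t\mathbb P_t[\tau<\infty],\qquad \delta(S)=\sum_t\mathbb P_t[\tau<\infty\text{ and }\tau\text{ is late}].$$

Let $\mathcal F_i$ record the pointers and marks of $X_0,\dots,X_{i-1}$, and let $\mathcal F_\infty$ record those of the entire path. Given $\mathcal F_i$, the unrecorded pointers are independent and have their original distributions. Stopping times take values in $\{0,\dots,N\}\cup\{\infty\}$.

### 2.3 Potentials

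For a vector $x\ge0$ on $V$, define
$$W_i=\sum_{j=i}^N x(X_j),\qquad W=W_0,\qquad U(t)=\mathbb E_t[W]=\sum_v g(t,v)\,x_v .$$
We call $U$ the *potential* of $x$. Abbreviate $\langle\sigma^+,x\rangle=\sum_v\sigma^+(v)x_v$ and $\langle\delta,x\rangle=\sum_v\delta(v)x_v$. By linearity,
$$\langle\sigma^+,x\rangle=\sum_tU(t),\qquad \langle\delta,x\rangle=\sum_t\mathbb E_t\Big[\sum_{i\text{ late}}x(X_i)\Big].\tag{1}$$
Thus $x$ is feasible for (LP) when $U\le1$ and $\sum_vx_v\le k$. Since $g(v,v)=1$, feasibility implies $x_v\le1$.

## 3 Certifying Stability

This section proves the upper bounds in Theorems 1 and 3. Throughout Sections 3 and 4, the model is LT.

### 3.1 Restarting the Path

Draw an independent second copy of all pointers. For $i\le N$, let $X_0,\dots,X_{i-1}$ use their second pointers, and let all other nodes keep their original ones. Let $\widetilde W_i$ be the total $x$-weight of the path from $X_i$ in this configuration. We call it the path *restarted* at $i$.

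**Lemma 1.** *Let $H$ be a stopping time. On the event $\{H<\infty\}$:*

*(a) $\mathbb E[\widetilde W_H\mid\mathcal F_H]=U(X_H)$.*

*(b) $W_H\le\widetilde W_H$, and $\mathbb E[\widetilde W_H\mid\mathcal F_\infty]\le W_H+U(X_J)\mathbf 1_{J<H}$.*

*(c) If $H\le i\le N$ and $x$ vanishes on $X_H,\dots,X_{i-1}$, then $\widetilde W_H\le\widetilde W_i$.*

**Proof.** Given $\mathcal F_H$, the modified configuration has the original distribution. This proves (a).

The restarted path begins with $X_H,\dots,X_N$, and it ends there unless $J<H$. If $J<H$, it moves on to $X_J$. From there it uses pointers that are independent of $\mathcal F_\infty$, and it stops at the latest when it would enter $\{X_H,\dots,X_N\}$. This continuation is therefore an initial piece of a fresh path from $X_J$, which proves (b).

For (c), the two configurations differ only at $X_H,\dots,X_{i-1}$. The path restarted at $H$ cannot return to these nodes. Its part from $X_i$ onward is thus an initial piece of the path restarted at $i$. ∎

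Parts (a) and (b) give, on $\{H<\infty\}$,
$$\mathbb E[W_H\mid\mathcal F_H]\;\le\;U(X_H)\;\le\;\mathbb E\big[W_H+U(X_J)\mathbf 1_{J<H}\mid\mathcal F_H\big].\tag{2}$$

For $h>0$, let $H_h$ be the first index $i$ with $U(X_i)\ge h$.

**Lemma 2.** *For all $x\ge0$, all $t$ and all $h>0$, we have $h\,\mathbb P_t[H_h<\infty]\le4U(t)$.*

**Proof.** If $J<H_h$, then $U(X_J)<h$. Apply the right inequality of (2) at $H_h$ and take expectations. This yields
$$h\,\mathbb P_t[H_h<\infty,\ J\ge H_h]\le U(t).\tag{3}$$

Next, on $\{H_h<\infty\}$ we have $H_{h/2}\le H_h$ and
$$U(X_J)\mathbf 1_{J<H_h}\le\tfrac h2+\tfrac h2\mathbf 1_{J\ge H_{h/2}}.$$
Apply (2) at $H_h$ again, and use (3) at level $h/2$:
$$h\,\mathbb P_t[H_h<\infty]\le U(t)+\tfrac h2\,\mathbb P_t[H_h<\infty]+U(t).$$
Rearranging proves the lemma. ∎

### 3.2 Equilibrium Vectors

**Lemma 3.** *For every nonempty $S\subseteq V$, there is an $x\in[0,1]^V$ supported on $S$ whose potential satisfies $U=1$ on $S$ and $U(t)\le\mathbb P_t[\tau<\infty]$ for all $t$.*

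**Proof.** By Brouwer's theorem, there is an $x\in[0,1]^S$ with
$$x_v=\max\Big\{0,\ 1-\sum_{w\in S\setminus\{v\}}g(v,w)x_w\Big\}\qquad\text{for all }v\in S.$$
Extend it by zero. Then $U(v)\ge1$ on $S$, with equality whenever $x_v>0$.

Let $H$ be the first index at which the path visits the support of $x$. The left inequality of (2) gives
$$U(t)=\mathbb E_t[W_H;H<\infty]\le\mathbb P_t[H<\infty]\le\mathbb P_t[\tau<\infty].$$
In particular $U\le1$ everywhere, so $U=1$ on $S$. ∎

We call such an $x$ an *equilibrium vector* of $S$. A fresh path from a node of $S$ has expected weight 1. A path that arrives in $S$ with a history may collect far less. The next lemma shows that no substantial class of arriving paths collects very little.

**Lemma 4.** *Let $x$ be an equilibrium vector of $S$. For every $t$ and every event $B\in\mathcal F_\tau$ with $B\subseteq\{\tau<\infty\}$,*
$$\mathbb P_t[B]\le5\sqrt{\mathbb E_t[W;B]\cdot U(t)} .$$

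**Proof.** Write $b=\mathbb E_t[W;B]$ and $u=U(t)$, so that $b\le u$. Fix $a\in(0,1/3]$ and let $H=H_{1-a}$. Since $U=1$ on $S$, we have $H\le\tau$. Since $x$ vanishes outside $S$, we have $W_H=W_\tau=W$ on $\{\tau<\infty\}$. We estimate $\mathbb E_t[\widetilde W_H;H<\infty]$ from both sides.

On $\{\tau<\infty\}$, put $w=\mathbb E[W\mid\mathcal F_\tau]$. The potential is at most 1 everywhere, and it is below $1-a$ before time $H$. Hence (2), applied at $\tau$, gives
$$1\le w+1-a\,\mathbb P[J<H\mid\mathcal F_\tau].$$
Thus $\mathbb P[J<H\mid\mathcal F_\tau]\le w/a$. Lemma 1(b) now yields
$$\mathbb E[\widetilde W_H\mid\mathcal F_\tau]\le w+(1-a)\,w/a=w/a .$$
Integrating over $B$, we obtain
$$\mathbb E_t[\widetilde W_H;B]\le b/a.\tag{4}$$

The rest of the event $\{H<\infty\}$ consists of two parts.

- On $\{\tau<\infty\}\setminus B$, Lemma 1(c) and (a) give $\mathbb E[\widetilde W_H\mid\mathcal F_\tau]\le U(X_\tau)=1$.
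- On $\{H<\infty,\ \tau=\infty\}$, we have $W=0$, so Lemma 1(b) gives $\mathbb E[\widetilde W_H\mid\mathcal F_\infty]\le1$.

Together with (4), this shows that
$$\mathbb E_t[\widetilde W_H;H<\infty]\le b/a+\mathbb P_t[H<\infty]-\mathbb P_t[B].$$
By Lemma 1(a), the left side is at least $(1-a)\,\mathbb P_t[H<\infty]$. Using Lemma 2, we conclude that
$$\mathbb P_t[B]\le\frac ba+a\,\mathbb P_t[H<\infty]\le\frac ba+\frac{4au}{1-a}\le\frac ba+6au .$$
If $b>0$, take $a=\frac13\sqrt{b/u}$. If $b=0$, let $a\to0$. ∎

### 3.3 From Single Seeds to Seed Sets

Fix a nonempty set $S$ with equilibrium vector $x$. Let $B$ be the event that $\tau$ is finite and late. On $B$, all of the weight $W$ is collected at late indices. By (1), therefore, $\sum_t\mathbb E_t[W;B]\le\langle\delta,x\rangle$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\delta(S)\le5\sqrt{\langle\delta,x\rangle\,\langle\sigma^+,x\rangle}.\tag{5}$$
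Moreover, $\langle\sigma^+,x\rangle\le\sigma^+(S)$ by (1) and Lemma 3.

**Proof of the upper bounds in Theorem 1.** If $|S|\le k$, then $x$ is feasible for (LP). Thus (5) gives $\delta(S)\le5\sqrt{\Lambda\cdot\mathrm{OPT}}$, and hence $\iota\le5\sqrt\lambda$.

On an acyclic network, $J=\infty$ always. Then (2) gives $\mathbb E[W\mid\mathcal F_\tau]=1$ on $\{\tau<\infty\}$. Hence $\delta(S)=\sum_t\mathbb E_t[W;B]\le\Lambda$. ∎

**Proof of Theorem 3.** The hypothesis gives $\langle\delta,x\rangle\le\varepsilon\langle\sigma^+,x\rangle$. Substitute this into (5). Tightness is shown in Section 4.3. ∎

For a weight vector $\theta$, write $\sigma_\theta$ for its influence function. Write $\theta\wedge\theta'$ for the coordinatewise minimum.

**Corollary 1.** *Let $\theta$ be a vector of LT weights, and let $\Theta$ be a set of such vectors that contains $\theta\wedge\theta'$ whenever it contains $\theta'$. (For example, $\Theta$ may consist of all LT weight vectors within a given $\ell_1$ or $\ell_2$ distance of $\theta$.) Let $\varepsilon<1/50$, and suppose that $|\sigma_{\theta'}(v)-\sigma_\theta(v)|\le\varepsilon\,\sigma_\theta(v)$ for all $v\in V$ and $\theta'\in\Theta$. Then, for all $S\subseteq V$ and $\theta'\in\Theta$,*
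$$(1-5\sqrt\varepsilon)\,\sigma_\theta(S)\le\sigma_{\theta'}(S)\le\frac{\sigma_\theta(S)}{1-5\sqrt{2\varepsilon}} .$$

**Proof.** Let $\theta''=\theta\wedge\theta'$. For every $v$,
$$\sigma_{\theta''}(v)\ge(1-\varepsilon)\sigma_\theta(v)\ge(1-2\varepsilon)\sigma_{\theta'}(v).$$
Apply Theorem 3 to the pairs $\theta''\le\theta$ and $\theta''\le\theta'$, and use $\sigma_{\theta''}\le\min\{\sigma_\theta,\sigma_{\theta'}\}$. ∎

## 4 Exposing Instability

We now turn a solution of (LP) into a seed set. This completes the proof of Theorem 1 and yields Theorem 2.

### 4.1 Rounding

Let $x$ be feasible for (LP), and let $Q_i=\sum_{j<i}x(X_j)$. For $L\ge0$, define a random set $R_L$ as follows. Include each node $v$ independently with probability $\rho x_v$, where $\rho=1/(2(L+1))$. If more than $k$ nodes are included, replace the set by $\emptyset$.

**Lemma 5.** *If*
$$\sum_t\mathbb E_t\Big[\sum_{i\text{ late}}x(X_i)Q_i\Big]\le L\,\langle\delta,x\rangle,\tag{6}$$
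*then $\mathbb E[\delta(R_L)]\ge\langle\delta,x\rangle/(4(L+1))$. Moreover, every feasible $x$ satisfies $\langle\sigma^+,x\rangle\le8\,\mathrm{OPT}$.*

**Proof.** Fix a path and an index $i$, and condition on $X_i$ being included. An earlier node of the path is included with probability at most $\rho Q_i$. By Markov's inequality, $k$ or more other nodes are included with probability at most $\rho$. So $X_i$ is the first node of $R_L$ on the path with probability at least
$$\rho\,x(X_i)(1-\rho Q_i-\rho).$$
Sum over the late indices and over $t$. By (1) and (6),
$$\mathbb E[\delta(R_L)]\ge\rho\,(1-\rho(L+1))\,\langle\delta,x\rangle=\tfrac\rho2\langle\delta,x\rangle .$$

For the second claim, (2) gives $\mathbb E[W_j\mid\mathcal F_j]\le1$. Therefore
$$\mathbb E_t\Big[\sum_ix(X_i)Q_i\Big]\le\mathbb E_t\Big[\sum_jx(X_j)W_j\Big]\le U(t).$$
Repeating the first argument with $L=1$, and summing over all indices instead of the late ones, gives $\mathrm{OPT}\ge\mathbb E[\sigma^+(R_1)]\ge\langle\sigma^+,x\rangle/8$. ∎

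Let $\omega=\max_{(u,v)}(r_{u,v}-\ell_{u,v})$ be the largest interval width.

**Lemma 6.** *If $x$ is feasible and $\langle\delta,x\rangle>0$, then (6) holds whenever*
$$L\ge\log_{3/2}\frac{\min\{16\,\mathrm{OPT},\ 4n^3\omega\}}{\langle\delta,x\rangle}.$$

**Proof.** Put $\Pi_{a,i}=\prod_{a\le j<i}(1+x(X_j)/2)$. Since $x\le1$, we have $(3/2)^{Q_i}\le\Pi_{0,i}$. By Jensen's inequality, it suffices to bound
$$\Psi=\sum_t\mathbb E_t\Big[\sum_{i\text{ late}}x(X_i)\Pi_{0,i}\Big]$$
by both $16\,\mathrm{OPT}$ and $4n^3\omega$.

Expanding the product gives
$$\sum_{i\ge a}x(X_i)\Pi_{a,i}=\sum_{m\ge0}2^{-m}\sum_{a\le j_0<\dots<j_m\le N}x(X_{j_0})\cdots x(X_{j_m}).$$
Sum out $j_m,\dots,j_1$ in turn, using $\mathbb E[W_j\mid\mathcal F_j]\le1$ each time. On $\{a\le N\}$, this gives
$$\mathbb E\Big[\sum_{i\ge a}x(X_i)\Pi_{a,i}\ \Big|\ \mathcal F_a\Big]\le2U(X_a)\le2.\tag{7}$$
With $a=0$, we get $\Psi\le2\langle\sigma^+,x\rangle\le16\,\mathrm{OPT}$.

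For the second bound, every late index is preceded by an index $j$ whose pointer is marked. Given $\mathcal F_j$, the pointer of $X_j$ is marked with probability at most $n\omega$. The factor $\Pi_{0,j+1}$ is determined by $\mathcal F_j$, and
$$\Pi_{0,j+1}\le\Pi_{0,N+1}=1+\tfrac12\sum_ix(X_i)\Pi_{0,i}.$$
The right side has expectation at most 2 by (7). Applying (7) with $a=j+1$ as well, each pair $(t,j)$ contributes at most $2\cdot n\omega\cdot2$. There are at most $n^2$ such pairs. ∎

**Proof of the remaining claims of Theorem 1.** Let $x$ be optimal. Then $\Lambda\le\langle\sigma^+,x\rangle\le8\,\mathrm{OPT}$, so $\lambda\le8$. If $\lambda>0$, apply Lemmas 5 and 6 with $L=\log_{3/2}(16/\lambda)$ to obtain
$$\iota\ge\frac{\lambda}{4\log_{3/2}(24/\lambda)}\ge\frac{\lambda}{10\ln(24/\lambda)}.\qquad∎$$

### 4.2 Algorithms

**Proof of Theorem 2, part 1.** Set
$$\zeta=\frac{\varepsilon^2}{100n},\qquad L=\Big\lceil\log_{3/2}\frac{1600}{\varepsilon^2}\Big\rceil,\qquad\kappa=\frac{\varepsilon^2}{400(L+1)} .$$
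The algorithm has four steps.

1. Estimate all $g(t,v)$ and $\delta(v)$ within additive error $\zeta$ by simulation.
2. Solve (LP) with these estimates, with right-hand sides $1+n\zeta$ in place of 1, and with the extra constraints $x_v\le1$. Let $x$ be half of the solution.
3. Draw $\lceil10/\kappa\rceil$ independent copies of $R_L$.
4. Estimate $\delta$ on each copy within additive error $\kappa/8$, and return the copy with the largest estimate.

By Hoeffding's inequality, polynomially many simulations make all estimates accurate with probability $0.99$. Assume that they are.

Suppose that $\iota\ge\varepsilon$. Theorem 1 gives $\Lambda\ge\varepsilon^2\mathrm{OPT}/25\ge\varepsilon^2/25$. An optimal solution of (LP) is feasible in Step 2. So the solution found there has true value at least $\Lambda-2n\zeta\ge\Lambda/2$, and true potential at most $1+2n\zeta\le2$. Hence $x$ is feasible for (LP), and $\langle\delta,x\rangle\ge\varepsilon^2\mathrm{OPT}/100$.

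Lemmas 5 and 6 give $\mathbb E[\delta(R_L)]\ge\kappa\,\mathrm{OPT}$. Since $\delta(R_L)\le\mathrm{OPT}$, each copy has $\delta(R_L)\ge\kappa\,\mathrm{OPT}/2$ with probability at least $\kappa/2$. Some copy does so with probability at least $1-e^{-5}$. The largest estimate is then at least $\frac38\kappa\,\mathrm{OPT}$, and the returned set has $\delta(S)\ge\frac14\kappa\,\mathrm{OPT}$.

If instead $\iota\le\kappa/32$, every estimate is at most $\frac5{32}\kappa\,\mathrm{OPT}$. With probability $0.99$, the greedy algorithm with simulation [12] provides a number $\widehat O\in[\mathrm{OPT}/2,\mathrm{OPT}]$. Testing whether the largest estimate is at least $\frac38\kappa\widehat O$ separates the two cases. Finally, $\kappa=\Theta(\varepsilon^2/\ln(2/\varepsilon))$. ∎

**Proof of Theorem 2, part 2.** On an acyclic network, activation probabilities satisfy linear recurrences along a topological order and can be computed exactly in polynomial time [6]. So we can solve (LP) and evaluate $\delta$ exactly.

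If $\omega=0$, then $\delta\equiv0$. Otherwise, let $(u,v)$ be an edge of width $\omega$. The unit vector at $u$ is feasible, so $\Lambda\ge\delta(u)\ge\omega$. For an optimal $x$ and $L=\lceil\log_{3/2}(4n^3)\rceil$, Lemmas 5 and 6 give $\mathbb E[\delta(R_L)]\ge\Lambda/(4(L+1))$.

By Theorem 1, $\delta(S)\le\Lambda$ whenever $|S|\le k$. Thus $\delta(R_L)\ge\Lambda/(8(L+1))$ with probability at least $1/(8(L+1))$. The best of $O(L)$ samples is an $O(\log n)$-approximation with probability at least $2/3$. ∎

### 4.3 Tightness

We describe the examples by their pointer probabilities.

**The square root.** Take nodes $v_i,z_i$ for $i\in\mathbb Z_M$, where $M\ge2$, and let $k=M$. Node $v_i$ points to $z_i$ with probability 1. Node $z_i$ points to $v_{i+1}$ with probability $1-1/M$, and to $v_i$ with a probability in $[0,1/M]$.

A late index occurs only when a path starts at some $z_i$ and moves to $v_i$, where it ends. Hence $\delta(v_i)=1/M$ and $\delta(z_i)=0$. The set $S$ of all $v_i$ has $\delta(S)=1$ and $\sigma^+(S)=\mathrm{OPT}=2M$. On the other hand,
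$$\sigma^+(v_i)\ge\sum_jg(v_j,v_i)=\sum_{j=0}^{M-1}(1-1/M)^j\ge M/2 .$$
So the hypothesis of Theorem 3 holds with $\varepsilon=2/M^2$, while $\delta(S)=\sqrt{\varepsilon/8}\,\sigma^+(S)$.

Summing the constraints of (LP) over $t=v_j$ gives $\sum_ix(v_i)\le2$. Therefore $\lambda\le1/M^2$, while $\iota\ge1/(2M)$.

**The logarithm.** Take nodes $v_0,\dots,v_M$, and let $k=M$. Node $v_{i-1}$ points to $v_i$ with a probability in $[\ell_i,1/2]$, where $\ell_1\cdots\ell_i=2^{-i}-2^{-M}$. Add $K$ nodes that point to $v_0$ with probability 1.

For a path from one of the added nodes, only the seed $v_i$ of smallest index matters. Thus $\delta(S)\le K2^{-M}+M+1$ for every $S$. The vector equal to $1/2$ on $v_1,\dots,v_M$ is feasible and has value at least $MK2^{-M}/2$. For large $K$, we get $\iota=O(2^{-M})$ and $\lambda=\Omega(M2^{-M})$.

**Some gap is unavoidable.** In a cubic graph, give both directions of every edge the interval $[0,\eta]$, and let $k=n$. Then $\mathrm{OPT}=n$ and $\delta(S)=\eta\cdot\mathrm{cut}(S)+O(\eta^2n)$. Maximum Cut on cubic graphs is APX-hard [1], and its optimum is at least $3n/4$. So for a small constant $\eta$, it is NP-hard to approximate $\iota=\Theta(\eta)$ within some constant factor greater than 1.

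## 5 Hardness of Diagnosis

This section proves Theorem 4. Its notation is independent of Sections 3 and 4.

### 5.1 Hitting One Set While Avoiding Another

We use the following form of the hardness of Label Cover [2, 8, 17]. An instance consists of a biregular bipartite graph with sides $Y$ and $Z$, alphabets $\Sigma$ and $\Gamma$, and a map $f_{y,z}:\Sigma\to\Gamma$ for each edge. A labeling satisfies the edge $(y,z)$ if $f_{y,z}$ maps the label of $y$ to that of $z$. For every $\xi>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a $\xi$ fraction can. The degrees and alphabet sizes are bounded in terms of $\xi$.

Say that a set $F$ *satisfies* a pair $(A,B)$ if it meets $A$ and is disjoint from $B$.

**Lemma 7.** *For every $\gamma\in(0,1)$, there is a constant $d$ for which the following problem is NP-hard. The input is a set $C$ and a list of $m$ pairs $(A_j,B_j)$ of disjoint subsets of $C$. Each union $A_j\cup B_j$ has at most $d$ elements, and each element lies in at least one and at most $d$ of the unions. One must distinguish between:*

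- *(Yes) some $F\subseteq C$ satisfies at least $(1-\gamma)m$ pairs;*
- *(No) every $F\subseteq C$ satisfies at most $\gamma m$ pairs.*

**Proof.** Let $c=\lceil1/\gamma\rceil$, $r=\lceil2c/\gamma\rceil$ and $\xi=\gamma/(2r^2)$. Take $C=Y\times\Sigma$. Create one pair for every $z\in Z$, every sequence $y_0,\dots,y_r$ of neighbors of $z$, and every coloring $\chi:\Gamma\to\{1,\dots,c\}$:
$$A=\{(y_0,a):\chi(f_{y_0,z}(a))\ne1\},\qquad B=\{(y_i,a):1\le i\le r,\ \chi(f_{y_i,z}(a))=1\}.$$
These two sets are disjoint. After unused elements are deleted, the size conditions hold for a constant $d$.

Given a labeling that satisfies all edges, let $F$ consist of the nodes of $Y$ paired with their labels. It satisfies every pair in which the label of $z$ does not have color 1. These pairs form a fraction $1-1/c\ge1-\gamma$.

Now suppose that no labeling satisfies more than a $\xi$ fraction of the edges, and let $F$ be arbitrary. Call $y$ *occupied* if $F$ contains some element $(y,a)$, and fix one such label $a_y$. Let $\varphi_z$ be the fraction of the neighbors of $z$ that are occupied.

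Choose a pair uniformly at random. For $i\ne i'$, the probability that $y_i$ and $y_{i'}$ are occupied and their labels have the same image in $\Gamma$ is at most $\xi$. Otherwise, labeling each $z$ from a random neighbor would satisfy more than a $\xi$ fraction of the edges in expectation.

If the occupied nodes among $y_1,\dots,y_r$ have distinct images, each of them independently makes $F$ meet $B$ with probability at least $1/c$ over the choice of $\chi$. Also, $F$ can only meet $A$ if $y_0$ is occupied. The fraction of satisfied pairs is therefore at most
$$r^2\xi+\mathbb E_z\big[\varphi_z(1-\varphi_z/c)^r\big]\le r^2\xi+c/r\le\gamma.\qquad∎$$

### 5.2 The Network

We represent each pair by a hub with many leaves. The hub is attached to $B_j$ by short paths, which barely react to the perturbation. It is attached to $A_j$ by bundles of long paths, which amplify the perturbation. All attachments are weak, so cascades rarely travel from one hub to another.

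**Constants.** Let $\gamma=\varepsilon/10$, and take $d$ from Lemma 7. Choose $s\ge2$ so that $q_0=p^s$ satisfies
$$4d^2\,(4\ln(1/\gamma)+1)\,q_0\le\gamma,$$
and let $T=\lceil4\ln(1/\gamma)/q_0\rceil$.

Write $p_\pm=(1\pm\Delta)p$ and $\eta=\sup_{i\ge1}(p_+^i-p_-^i)$. Note that $\eta\to0$ as $\Delta\to0$. Choose $\Delta_0\le\gamma$ so that every $\Delta\le\Delta_0$ satisfies
$$p_+<1,\qquad p_-^s\ge q_0/2,\qquad p_+^s\le2q_0,\qquad2d(1+dT)\eta+2dTs\Delta\le\gamma.\tag{8}$$

Fix such a $\Delta>0$, and let $q=p_-^s$. Choose $L\ge2$ with $p_+^L\le q/2$ and $dT(p_-/p_+)^L\le\gamma$. Let $\nu=\lfloor q/p_+^L\rfloor$, so that $q/2\le\nu p_+^L\le q$.

**Construction.** Create a *hub* for each pair $j$, and $T$ *copies* of each element of $C$. Hubs and copies are the *terminals*. Connect them by *links*, which are paths with new interior nodes:

- Join hub $j$ to each copy of an element of $B_j$ by one *short* link with $s$ edges.
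- Join hub $j$ to each copy of an element of $A_j$ by $\nu$ *long* links with $L$ edges each.

Set $k=m+T|C|$, which is at most $(1+dT)m$. So far, the graph has $n_0=O(m)$ nodes. Attach $K$ leaves to each hub, where the constant $K$ is large enough that $n_0+k\le\gamma pKm$. The resulting graph is simple and has bounded degree.

**Coupling.** Give each edge an independent uniform number in $[0,1]$, and call it *$\pm$-open* if the number is at most $p_\pm$. A link is $\pm$-open if all of its edges are. A node is *$\pm$-active* if a $\pm$-open path joins it to a seed.

A leaf that is not a seed is active exactly when its hub is active and its edge is open, and these two events are independent. So for $|S|\le k$,
$$\Big|\sigma^\pm(S)-pK\sum_j\mathbb P[\text{hub }j\text{ is }\pm\text{-active}]\Big|\le n_0+k+\Delta pKm\le2\gamma pKm .$$
Since the budget suffices to seed all hubs, $\mathrm{OPT}/(pKm)$ lies in $[1-2\gamma,1+2\gamma]$.

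Say that a hub *switches* if it is $+$-active but not $-$-active. Let $\beta(S)$ be the expected fraction of hubs that switch. Then
$$\Big|\frac{\delta(S)}{pKm}-\beta(S)\Big|\le4\gamma.\tag{9}$$

Call a hub *crowded* if it has a $+$-open link to a copy that has a $+$-open link to another hub. A given hub and copy are joined by a $+$-open link with probability at most $2q_0$. Hence each hub is crowded with probability at most $(dT\cdot2q_0)(d\cdot2q_0)\le\gamma$.

### 5.3 Proof of Theorem 4

**Yes instances.** Let $F$ satisfy at least $(1-\gamma)m$ pairs, and let $S$ consist of all copies of its elements. Consider a satisfied pair $j$.

Hub $j$ has at least $T\nu$ long links to $S$. It fails to be $+$-active with probability at most $\exp(-T\nu p_+^L)\le\exp(-Tq_0/4)\le\gamma$.

No short link of $j$ ends in $S$. So if $j$ is $-$-active, then it is crowded or has a $-$-open long link. The latter has probability at most $dT\nu p_-^L\le\gamma$.

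Thus $j$ switches with probability at least $1-3\gamma$, and $\beta(S)\ge1-4\gamma$. By (9), $\iota\ge(1-8\gamma)/(1+2\gamma)\ge1-\varepsilon$.

**No instances.** Fix any $S$ with $|S|\le k$. It may contain leaves and interior nodes of links. Call a link *seeded* if its interior contains a seed.

Let $D^\pm$ be the set of terminals that are seeds, or are joined to a non-terminal seed by a $\pm$-open path containing no other terminal. Each non-terminal seed has at most two such paths to terminals. Hence $\mathbb E|D^+\setminus D^-|\le2k\eta$.

Call hub $j$ *disturbed* if either of the following holds:

- The set $D^+\setminus D^-$ contains $j$ or a copy linked to $j$.
- Some edge on a short link of $j$ is $+$-open but not $-$-open.

By (8), the expected fraction of disturbed hubs is at most $2dk\eta/m+2dTs\Delta\le\gamma$.

Suppose that $j$ switches and is neither crowded nor disturbed. Then $j\notin D^-$, and so $j\notin D^+$. A simple $+$-open path from $S$ to $j$ must therefore enter $j$ along an entire unseeded link from some copy $y$. Since $j$ is not crowded, $y\in D^+$, and hence $y\in D^-$. If the link were short, it would be $-$-open, and $j$ would be $-$-active. So the following event occurs:

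> $E_j$: hub $j$ is not $-$-active, and it has a $+$-open unseeded long link to a copy in $D^-$.

Let $a_j$ and $b_j$ count the copies in $D^-$ of elements of $A_j$ and of $B_j$, respectively. Condition on all edges except those on the short links and the unseeded long links of $j$. Because $A_j\cap B_j=\emptyset$, this determines $a_j$. It also determines the set $\mathcal L_j$ of short links of $j$ that are seeded or end in $D^-$, since an unseeded link has no effect on $D^-$. Note that $|\mathcal L_j|\ge b_j$.

The event $E_j$ requires that no link in $\mathcal L_j$ be $-$-open, which has conditional probability $(1-q)^{|\mathcal L_j|}$. Independently, it requires a $+$-open unseeded link in one of $a_j$ bundles. Each bundle contains such a link with probability at most $\nu p_+^L\le q$. Consequently,
$$\mathbb P[E_j]\le\mathbb E\big[(1-q)^{b_j}\big(1-(1-q)^{a_j}\big)\big].\tag{10}$$

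Given $D^-$, keep each copy in it independently with probability $q$. Let $F\subseteq C$ be the set of elements with a kept copy. The expression inside the expectation in (10) is exactly the probability that $F$ satisfies pair $j$. Since this is a No instance, $\sum_j\mathbb P[E_j]\le\gamma m$.

Adding the crowded and the disturbed hubs gives $\beta(S)\le3\gamma$. By (9), $\iota\le7\gamma/(1-2\gamma)\le\varepsilon$. ∎

## 6 Discussion

The two classical diffusion models are often treated as interchangeable, because both lead to submodular objectives. For diagnosing stability, they are not. Under linear thresholds, simulations from single seeds and one linear program either certify an instance or produce a seed set whose influence is uncertain, up to the gap in Theorem 2. Under independent cascades, no efficient test separates the two extremes unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our positive results have two limitations. First, on networks with cycles, the gap in Theorem 2 is quadratic. Section 4.3 shows that the quadratic loss is inherent in (LP), but we do not know whether every efficient algorithm must incur it. In particular, we have not obtained a polylogarithmic approximation for Influence Difference Maximization on all LT networks.

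Second, the seed sets that exhibit instability may have fewer than $k$ nodes. The certificates of stability apply to sets of size exactly $k$ as well, but we do not give a full diagnosis for that variant.

Corollary 1 reduces relative stability against a budgeted adversary to $n$ questions about single seeds. It remains open how well those questions can be answered in polynomial time.
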